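\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\1{\mathbf{1}}
\def\normal{\mathcal{N}}
\def\eps{\varepsilon}
\def\lin{\mathrm{lin}}
\def\pew{\mathrm{pew}}
\def\cor{\mathrm{cor}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{What Predict-Each-Worker Computes When Its Models Are Perfect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
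Predict-each-worker trains a model to predict each crowdworker from the others, then converts the gradients and errors of these models into aggregation weights. It is optimal for Gaussian data, where the models are linear, and it was proposed as a way to bring neural networks to other data. We determine what it computes when its models are exactly right. For heterogeneous crowdworkers with shared factors and noise of arbitrary shape, we find the limit of the group estimate as the crowd grows. In the simplest case, this limit is the true outcome divided by the standardized Fisher information of the noise, which gives half the outcome for Laplace noise and zero for uniform noise. Throughout our class, the rule is consistent if and only if the outcome is Gaussian and linear models are already asymptotically optimal. Normalizing the weights does not cure the failure, nor does any other formula in a crowdworker's gradient and error that is optimal for Gaussian data. A similar characterization holds for every fixed crowd of three or more. We then give a corrected rule that agrees with the original on Gaussian data and attains the clairvoyant error, to first order, throughout the class.
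\end{abstract}

\section{Introduction}

A center that collects estimates from a crowd can often do better than to average them. Some crowdworkers are more precise than others, and some repeat one another's mistakes. If the same people are consulted many times, the center can learn these patterns without ever seeing a true outcome.

\citet{kagrecha2024} proposed an appealing way to do so, called \emph{predict-each-worker}. A self-supervised learning (SSL) model predicts each crowdworker's estimate from the remaining estimates. The crowdworker then receives a weight proportional to one minus the sum of the model's partial derivatives, divided by its predictive variance. The authors prove that, for Gaussian data and linear models, the resulting estimate approaches that of a clairvoyant who knows the data distribution. They also propose applying the same formula to neural networks. This flexibility is the method's main advantage over expectation maximization.

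That proposal raises a question. Suppose the networks succeed completely and learn every conditional distribution exactly. What number does the formula then produce?

We find that it is usually not the outcome, even with infinitely many crowdworkers. Suppose the outcome $Z$ is Gaussian and the crowdworkers make iid errors with variance $\sigma^2$ and Fisher information $I$. Then the group estimate converges to
\[
\frac{Z}{I\sigma^2}.
\]
The product $I\sigma^2$ exceeds one for every non-Gaussian distribution. It is also the factor by which the best nonlinear rule improves on the mean squared error of averaging. Hence, the more there is to gain from nonlinear models, the further they push the estimate from the truth. Linear models, though misspecified, give a consistent estimate on the same data.

Our main theorem gives the limit for crowdworkers who differ in skill and in the shape of their noise, and who share sources of error. It assumes no smoothness of the noise and allows non-Gaussian outcomes. In this generality the error is more than a matter of scale. The limit can have the wrong sign, and it can contain a shared error that plain averaging removes. We also show that the problem is present in small crowds.

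The models are nevertheless useful. We give a corrected rule in which linear models supply the weights and flexible models adjust the values being weighted. It needs no gradient of a flexible model, and it recovers the entire first-order gain that is available from nonlinearity.

\section{Problem Formulation}
\label{sec:form}

We use the framework of \citet{kagrecha2024}. In each round, $K\ge 2$ crowdworkers report estimates $Y\in\R^K$ of an unobserved outcome $Z$. Rounds are iid given a latent variable $\theta$ that describes the crowdworkers. Since we study models that have finished learning, we consider one round and omit the time index.

Throughout, $Z$ has mean zero, finite variance $v$, and density $p=e^{-\Phi}$, where $\Phi$ is twice continuously differentiable and the \emph{curvature} $\kappa=\Phi''$ satisfies $|\kappa|\le B$ for some constant $B$. The outcome is Gaussian if and only if $\kappa$ is constant, in which case $\kappa=1/v$.

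We call the process \emph{additive} if $Y=Z\1+\Delta$, where $Z$ is independent of $(\theta,\Delta)$, $\E[\Delta|\theta]=0$, and $\E|\Delta|^2<\infty$. We call it \emph{Gaussian} if, in addition, $Z$ is Gaussian and $\Delta$ is nondegenerate Gaussian given $\theta$. To let the crowd grow, we use the following additive processes.

\begin{definition}[factor process]
In a factor process with $N\ge 0$ factors,
\[
Y_k=Z+C_k^\top X+\eps_k,\qquad k=1,2,\dots,
\]
where $X$ is a standard Gaussian vector in $\R^N$. Crowdworker $k$ has a type $\theta_k=(C_k,F_k)$, and $\eps_k$ has distribution $F_k$ given this type. The pairs $(\theta_k,\eps_k)$ are iid, and $Z$, $X$, and this sequence are mutually independent. The loadings satisfy $\E C_k=0$, $\E[C_kC_k^\top]\succ0$, and $\E|C_k|^4<\infty$. Each $F_k$ has mean zero and variance $\sigma_k^2$ in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. We set $\theta=(\theta_1,\theta_2,\dots)$.
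\end{definition}

The distributions $F_k$ may be skewed or discrete, and may depend on the loadings. The crowdworkers are exchangeable and their average converges almost surely to $Z$, as the framework requires. The class contains the simulation model of \citet{kagrecha2024} with individual noise added.

We compare three policies. The \emph{clairvoyant} estimate is $\hat Z^*=\E[Z|Y,\theta]$.

\emph{Predict-each-worker with perfect models} uses
\[
m_k(Y_{-k})=\E[Y_k|Y_{-k},\theta],\qquad \ell_k(Y_{-k})=\V[Y_k|Y_{-k},\theta],
\]
and outputs
\begin{equation}
\label{eq:pew}
\hat Z^{\pew}=\sum_{k=1}^K\nu_kY_k,\qquad \nu_k=v\,\frac{1-\partial m_k}{\ell_k}.
\end{equation}
Here $\partial m_k=\frac{d}{ds}m_k(Y_{-k}+s\1)\big|_{s=0}$, which equals $\1^\top\nabla m_k$ when $m_k$ is differentiable. This is the general aggregation formula of \citet[Section 3.1]{kagrecha2024}, evaluated at the conditional distributions that their SSL step aims to learn. Their hyperparameter $\overline v$ is set to its intended value $v$; any other value rescales the output.

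The \emph{linear} policy applies the same formula to the best linear predictors $m_k^{\lin}$ and their mean squared errors. Its weights are $\nu^{\lin}=vS^{-1}\1$, where $S$ is the covariance matrix of $Y$ given $\theta$ \citep[Theorem 3.2]{kagrecha2024}. That calculation involves only second moments, so $\hat Z^{\lin}=(\nu^{\lin})^\top Y$ is the best linear estimate of $Z$ whether or not the data are Gaussian.

The three policies coincide on Gaussian processes.

\section{Predict-Each-Worker with Perfect Models}

We proceed in three steps. We first identify what the weights measure. We then find the limit of the group estimate in large crowds. Finally, we turn to crowds of fixed size.

\subsection{What the Weights Measure}

The following identity allows arbitrary dependence among the errors.

\begin{theorem}[weights as covariances]
\label{thm:cov}
For any additive process, $m_k$ has a version that is differentiable in the direction $\1$, and every such version satisfies
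\[
1-\partial m_k=\Cov\big(\Phi'(Z),Y_k\,\big|\,Y_{-k},\theta\big)\quad\text{almost surely.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:cov}. For a Gaussian outcome, $v\Phi'(Z)=Z$, so $\nu_k$ is the slope of the linear regression of $Z$ on $Y_k$ conditional on the other estimates. If the errors are also independent, then
\begin{equation}
\label{eq:indep}
\nu_k=\frac{\V[Z|Y_{-k},\theta]}{\V[Z|Y_{-k},\theta]+\sigma_k^2}.
\end{equation}

This expression shows what goes wrong. Each crowdworker is credited with what a \emph{linear} use of their estimate adds after the other estimates have been used \emph{optimally}. With iid errors, optimal use leaves a variance of about $1/(KI)$. Each weight is therefore about $1/(KI\sigma^2)$, and the weights sum to about $1/(I\sigma^2)$.

\subsection{Large Crowds}

For a factor process, write $U=(Z,X)$, $a_k=(1,C_k)$, and $e=(1,0,\dots,0)$, so that $Y_k=a_k^\top U+\eps_k$ and $Z=e^\top U$. Let $I_k=I(F_k)$ be the Fisher information for location. It equals $\int (f_k')^2/f_k$ if $F_k$ has an absolutely continuous density $f_k$, and it is infinite otherwise. Recall that $I_k\ge\sigma_k^{-2}$, with equality exactly when $F_k$ is Gaussian. Define
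\[
L=\E\big[\sigma_1^{-2}a_1a_1^\top\big],\qquad G=\big(\E\big[I_1a_1a_1^\top\big]\big)^{-1}.
\]
To cover infinite information, we interpret $G$ as the symmetric matrix satisfying
\begin{equation}
\label{eq:G}
b^\top Gb=\sup_h\{2b^\top h-q(h)\},\qquad q(h)=\E\big[I_1(h^\top a_1)^2\big],
\end{equation}
with $\infty\cdot0=0$. Lemma~\ref{lem:G} shows that this matrix exists and that $0\preceq G\preceq L^{-1}$.

\begin{theorem}[large-crowd limit]
\label{thm:limit}
For any factor process, as $K\to\infty$,
\[
\hat Z^{\pew}\to v\kappa(Z)\,e^\top GL\,U
\qquad\text{and}\qquad
\sum_{k=1}^K\nu_k\to v\kappa(Z)\,e^\top GL\,e
\]
in probability. In comparison,
\[
K\,\E[(\hat Z^*-Z)^2]\to e^\top Ge
\qquad\text{and}\qquad
K\,\E[(\hat Z^{\lin}-Z)^2]\to e^\top L^{-1}e.
\]
\end{theorem}

The same two matrices govern the bias of predict-each-worker and the advantage of the clairvoyant over the linear policy. This leads to a dichotomy.

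\begin{corollary}[when the rule is consistent]
\label{cor:iff}
For any factor process, the following are equivalent.
\begin{enumerate}
\item[(a)] $\hat Z^{\pew}\to Z$ in probability.
\item[(b)] $Z$ is Gaussian and $\E[(\hat Z^*-Z)^2]/\E[(\hat Z^{\lin}-Z)^2]\to1$.
\item[(c)] $Z$ is Gaussian and, almost surely, $F_1$ is Gaussian or $e^\top L^{-1}a_1=0$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:limit}. By Fatou's lemma, whenever nonlinear models could improve the leading term of the error, using them in \eqref{eq:pew} leaves a mean squared error that does not even tend to zero.

\subsubsection*{Three ways to fail}

\begin{enumerate}
\item \textit{Shrinkage.} If $N=0$, or more generally if $C_k$ is independent of $F_k$, then $GL$ is $\rho$ times the identity, where
\[
\rho=\frac{\E[\sigma_1^{-2}]}{\E[I_1]}=\lim_{K\to\infty}\frac{\E[(\hat Z^*-Z)^2]}{\E[(\hat Z^{\lin}-Z)^2]}.
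\]
For a Gaussian outcome, the estimate converges to $\rho Z$. Table~\ref{tab:rho} lists some values. If any positive fraction of the crowd has uniform noise, then $\rho=0$, even if everyone else is Gaussian.

\item \textit{Wrong sign.} If all noise is Gaussian, the limit is $v\kappa(Z)Z$. Its sign is opposite to that of $Z$ wherever $\kappa<0$. For an equal mixture of $\normal(\mu,1)$ and $\normal(-\mu,1)$, we have $\kappa(z)=1-\mu^2/\cosh^2(\mu z)$, so this happens with positive probability once $\mu>1$.

\item \textit{Shared errors return.} Let $Z$ be Gaussian and $N=1$. Half of the population has $C_k=1$ and Gaussian noise, and half has $C_k=-1$ and Laplace noise, all with unit variance. Then $L$ is the identity and $G=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, so
\[
\hat Z^{\pew}\to\tfrac34Z+\tfrac14X,\qquad \frac{\hat Z^{\pew}}{\sum_k\nu_k}\to Z+\tfrac13X.
\]
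Thus neither tuning $\overline v$ nor normalizing the weights restores consistency.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
noise & Gaussian & logistic & Student $t_n$, $n>2$ & Laplace & uniform\\
\hline
$\rho$ & $1$ & $9/\pi^2$ & $1-6/(n^2+n)$ & $1/2$ & $0$\\
\hline
\end{tabular}
\caption{The fraction of a Gaussian outcome that a large crowd with iid noise recovers under \eqref{eq:pew}.}
\label{tab:rho}
\end{table}

\subsubsection*{Changing the formula does not help}

One might hope that a different function of the same two statistics would behave better. Optimality on Gaussian data leaves no room for this.

\begin{proposition}
\label{prop:unique}
Fix $v$, and consider a rule $\sum_k w_{K,k}(\nabla m_k,\ell_k)\,Y_k$ with deterministic functions $w_{K,k}$. Suppose it equals $\hat Z^*$ whenever $Z\sim\normal(0,v)$ and $\Delta\sim\normal(0,\Sigma)$ with $\Sigma\succ0$. Then, on any factor process with $Z\sim\normal(0,v)$ and differentiable $m_k$, it equals $\hat Z^{\pew}$ with probability tending to one as $K\to\infty$.
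\end{proposition}

The proof is in Appendix~\ref{app:unique}.

\subsection{Small Crowds}

Now fix the crowd and let its members become increasingly accurate. Averaging, or simply trusting one crowdworker, then recovers the outcome.

\begin{theorem}[fixed crowds]
\label{thm:fixed}
Fix $K\ge3$ and let $Y_k=Z+\tau\eps_k$, where $Z,\eps_1,\dots,\eps_K$ are independent and $\eps_k$ has mean zero and variance $\sigma_k^2\in(0,\infty)$. Let $D_k=(\eps_i-\eps_j)_{i,j\ne k}$, and let $P_k=\V[\eps_j|D_k]$, which is the same for all $j\neq k$. As $\tau\downarrow0$, in probability,
\[
\hat Z^{\pew}\to v\kappa(Z)\,W Z,\qquad W=\sum_{k=1}^K\frac{P_k}{P_k+\sigma_k^2}.
\]
Moreover $\E W\le1$, and the limit equals $Z$ almost surely if and only if $Z,\eps_1,\dots,\eps_K$ are all Gaussian.
\end{theorem}

A single non-Gaussian crowdworker is thus enough to leave an error that does not vanish with the noise. The threshold of three is sharp, since $W=1$ for every noise distribution when $K=2$.

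The next bound involves no limit.

\begin{proposition}
\label{prop:uniform}
Let $K\ge3$, let $Z\sim\normal(0,v)$, and let the errors be iid uniform on $[-c,c]$. For every $c>0$,
\[
\sqrt{\E[(\hat Z^{\pew}-Z)^2]}\ \ge\ \sqrt v\;\frac{(K-2)(K-3)}{K^2+K+6}.
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:fixed}. For a sense of scale, take $v=1$, noise variance $2$, and $K=10,20,30$, the values used in the simulations of \citet{kagrecha2024}. Averaging has root mean squared errors of about $0.45$, $0.32$, and $0.26$. Those of predict-each-worker with perfect models are at least $0.48$, $0.71$, and $0.80$.

\section{A Corrected Aggregation Rule}

The linear weights account for skills and cancel shared factors. What they miss is the information carried by the shape of the noise, and this information appears in the gap between the flexible prediction $m_k$ and the linear prediction $m_k^{\lin}$. We therefore keep the linear weights and add the gap to each estimate:
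\begin{equation}
\label{eq:cor}
\hat Z^{\cor}=\sum_{k=1}^K\nu_k^{\lin}\big(Y_k+m_k-m_k^{\lin}\big).
\end{equation}

\begin{theorem}[optimality of the corrected rule]
\label{thm:cor}
For any Gaussian process, $\hat Z^{\cor}=\hat Z^*$. For any factor process, as $K\to\infty$,
\[
K\,\E[(\hat Z^{\cor}-\hat Z^*)^2]\to0,
\qquad\text{and hence}\qquad
K\,\E[(\hat Z^{\cor}-Z)^2]\to e^\top Ge.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cor}. With a Gaussian outcome and iid Laplace noise, the original formula halves the outcome, whereas the corrected rule halves the mean squared error of the linear policy. When $e^\top Ge=0$, the theorem gives an error of $o(1/K)$ but does not claim the clairvoyant's exact rate.

Algorithm~\ref{alg:cor} implements the rule from past rounds. It does not estimate loadings, the number of factors, or noise densities.

\begin{algorithm}[ht]
\caption{Corrected predict-each-worker}
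\label{alg:cor}
\begin{algorithmic}[1]
\Procedure{CorrectedAggregation}{past estimates, current estimates $Y$, $v$}
\For{$k\in\{1,\dots,K\}$}
\State regress crowdworker $k$ linearly on the others, giving coefficients $\hat u_k$ and mean squared error $\hat\ell_k$
\State regress crowdworker $k$ on the others with a flexible model $\hat m_k$
\State $\hat\nu_k\gets v(1-\1^\top\hat u_k)/\hat\ell_k$
\EndFor
\State \textbf{Return} $\sum_k\hat\nu_k\big(Y_k+\hat m_k(Y_{-k})-\hat u_k^\top Y_{-k}\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Fix $K$ and $\theta$, and let the number of past rounds grow. The linear quantities converge by the law of large numbers. By Cauchy--Schwarz, replacing $m_k$ with $\hat m_k$ in \eqref{eq:cor} changes the output, in mean square, by at most $|\nu^{\lin}|^2\sum_k\E[(\hat m_k-m_k)^2|\theta]$. The sum is the total excess SSL prediction loss. Any $L^2$-consistent regression method, such as those of \citet{stone1977}, therefore makes the difference between the algorithm's output and $\hat Z^{\cor}$ tend to zero in probability.

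\section{Literature Review}

We first discuss work on aggregation without outcomes, and then the statistical results behind our proofs.

\textbf{Our problem setting.} The closest work is \citet{kagrecha2024}, to which the framework and formula \eqref{eq:pew} are due. Their optimality theorems concern Gaussian processes and are unaffected by our results. What we examine is the extension to flexible models in their Section 3.3, which comes without a guarantee. We know of no earlier analysis of that extension. Other methods for real-valued estimates learn linear weights from covariances \citep{dror2017} or fit parametric models of crowdworker noise \citep{ok2017,cai2020}.

Using held-out predictions as estimates is an established idea, for example in image denoising \citep{batson2019}. The nearest relative of our corrected rule is Aurora \citep{ignatiadis2021}, which regresses each replicate on the order statistics of the others and averages the predictions. Its authors show that it attains the Fisher information bound for smooth symmetric location families. They also give finite-sample regret bounds, which we do not. Their replicates are conditionally iid. In our setting crowdworkers have persistent and distinct loadings and noise distributions. An equally weighted average of the $m_k$ would retain the shared error $K^{-1}\sum_kC_k^\top X$, whose mean square is of order $1/K$. Rule \eqref{eq:cor} removes this term, and it is exact on Gaussian processes for every $K$.

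\textbf{Statistical background.} Theorem~\ref{thm:cov} is a derivative identity for posterior means, of the kind found in \citet{hatsell1971} and in work on Tweedie's formula \citep{efron2011}, with the outcome playing the part usually played by the noise. \citet{port1974} showed, without regularity conditions, that the scaled covariance of the Pitman location estimator converges to the inverse information. Lemma~\ref{lem:post} is a Bayesian regression counterpart, which we prove directly because we need convergence of a \emph{conditional} covariance. Its proof combines Huber's variational formula for Fisher information \citep{huber1981}, one-step estimation \citep{bickel1975}, and the integration by parts behind the van Trees inequality \citep{gill1995}. The last step in the proof of Theorem~\ref{thm:fixed} is a classical type of argument that characterizes the normal distribution by regression properties \citep{kagan1973}.

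\section{Concluding Remarks}

We determined the limit of predict-each-worker with perfect models. Over a broad class of crowds, it is consistent only when linear models are already asymptotically optimal. Using the flexible models to adjust the estimates, while leaving the weights linear, restores consistency and attains the clairvoyant error to first order.

Our results have limits that suggest further work. We assumed errors that are independent of the outcome and, for large crowds, finitely many linear factors. Our negative results do not cover data that are Gaussian conditional on an observed context, where the original formula is optimal context by context and a neural network can be useful. We also studied models that have finished learning, and we report no experiments. It remains to determine how many rounds the corrected rule needs before it improves on the linear policy.

\appendix

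\section{Proof of Theorem~\ref{thm:cov}}
\label{app:cov}

\begin{proof}
Since $\Phi''\le B$, for every $z$,
\[
1\ge\int e^{-\Phi(z)-\Phi'(z)u-Bu^2/2}\,du=\sqrt{2\pi/B}\;p(z)\,e^{\Phi'(z)^2/(2B)}.
\]
Hence $p$ and $p'=-\Phi'p$ are bounded.

Condition on $\theta$ and fix $j\ne k$. Observing $Y_{-k}$ is equivalent to observing $Y_j$ and $D=(\Delta_i-\Delta_j)_{i\ne k}$. Let $Q_d$ be the distribution of $\Delta$ given $D=d$. Because $Z$ is independent of $\Delta$, the distribution of $\Delta$ given $(D,Y_j)=(d,y)$ is proportional to
\begin{equation}
\label{eq:bayes}
p(y-x_j)\,Q_d(dx).
\end{equation}
One version of $m_k$ is therefore
\[
y+\frac{\int(x_k-x_j)\,p(y-x_j)\,Q_d(dx)}{\int p(y-x_j)\,Q_d(dx)}.
\]
A shift in the direction $\1$ changes $y$ and leaves $d$ fixed. As $p'$ is bounded, we may differentiate under the integrals, which gives
\[
\partial m_k=1-\Cov\big(\Delta_k-\Delta_j,\Phi'(Z)\,\big|\,Y_{-k},\theta\big).
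\]
The identity follows because $\Delta_k-\Delta_j=Y_k-Y_j$.

Given $D$, the variable $Y_j$ has a positive density. So, for almost every $d$, any other version of $m_k$ agrees with this one at Lebesgue almost every $y$. If it is differentiable in $y$, it has the same derivative almost surely.
\end{proof}

\section{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:iff}}
\label{app:limit}

Below, $\|\cdot\|_2$ is the $L^2$ norm, and $c$ denotes a constant that does not depend on $K$ and may change between occurrences. Let
\[
\F_K=\sigma(\theta_k,Y_k:k\le K),\qquad \delta_K=U-\E[U|\F_K].
\]
Define $\F_{-k}$ and $\delta_{-k}$ in the same way with crowdworker $k$ omitted. Conditioning also on the types of crowdworkers whose estimates are unobserved does not change the conditional distribution of $U$. In particular, $Z-\hat Z^*=e^\top\delta_K$.

We use two lemmas, which are proved at the end of this appendix.

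\begin{lemma}
\label{lem:G}
There is a symmetric matrix $G$ satisfying \eqref{eq:G}. Moreover, $0\preceq G\preceq L^{-1}$ and $q(Gb)=b^\top Gb$ for all $b$.
\end{lemma}

\begin{lemma}
\label{lem:post}
For any factor process:
\begin{enumerate}
\item[(i)] $K\,\E[\delta_K\delta_K^\top]\to G$, and the sequence $K|\delta_K|^2$ is uniformly integrable;
\item[(ii)] $K\Cov(U,\Phi'(Z)|\F_K)\to\kappa(Z)\,Ge$ in $L^1$.
\end{enumerate}
\end{lemma}

The \emph{Gaussian twin} of a factor process is obtained by replacing the distribution of $Z$ with $\normal(0,v)$ and each $F_k$ with $\normal(0,\sigma_k^2)$. It is a factor process with the same second moments given the types, and its matrix $G$ equals $L^{-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The statement about $\hat Z^*$ follows from Lemma~\ref{lem:post}(i). The mean squared error of $\hat Z^{\lin}$ equals that of the clairvoyant in the Gaussian twin, which gives the statement about $\hat Z^{\lin}$.

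Let $r_{-k}=\Cov(U,\Phi'(Z)|\F_{-k})$ and $V_{-k}=\E[\delta_{-k}\delta_{-k}^\top|\F_{-k}]$. Given $\theta$, the noise $\eps_k$ is centered and independent of $(U,Y_{-k})$. Theorem~\ref{thm:cov} thus gives
\begin{equation}
\label{eq:nu}
1-\partial m_k=a_k^\top r_{-k},\qquad \ell_k=\sigma_k^2+a_k^\top V_{-k}a_k.
\end{equation}
Put $\omega_k=v\kappa(Z)\,e^\top Ga_k/\sigma_k^2$. Since $\sigma_k\ge\sigma_-$ and $\kappa$ is bounded,
\[
|K\nu_k-\omega_k|\le c\,|a_k|\Big(|Kr_{-k}-\kappa(Z)Ge|+\min\{1,a_k^\top V_{-k}a_k\}\Big).
\]
Fix $M$. On the event $\{|U|\le M\}$ we have $|Y_k|\le M|a_k|+|\eps_k|$. By exchangeability,
\begin{align*}
&\E\Big[1_{\{|U|\le M\}}\frac1K\sum_{k=1}^K|K\nu_k-\omega_k|\,(1+|Y_k|)\Big]\\
&\qquad\le c\,\E\Big[|a_1|(1+M|a_1|+|\eps_1|)\Big(|Kr_{-1}-\kappa(Z)Ge|+\min\{1,a_1^\top V_{-1}a_1\}\Big)\Big].
\end{align*}
The pair $(a_1,\eps_1)$ is independent of $(Z,\F_{-1})$, so the first term tends to zero by Lemma~\ref{lem:post}(ii). The second tends to zero by dominated convergence, since $\E\tr V_{-1}\to0$.

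As $M$ is arbitrary, we may replace $\nu_k$ with $\omega_k/K$ in both $\sum_k\nu_kY_k$ and $\sum_k\nu_k$, with an error that tends to zero in probability. Finally, the law of large numbers and the identity $a_k^\top e=1$ give
\[
\frac1K\sum_{k=1}^K\frac{a_kY_k}{\sigma_k^2}\to LU,\qquad \frac1K\sum_{k=1}^K\frac{a_k}{\sigma_k^2}\to Le. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Let $\beta=LGe$. By Theorem~\ref{thm:limit}, (a) means that $v\kappa(Z)\beta^\top U=Z$ almost surely. In that case $\kappa(Z)\ne0$ almost surely, so $\beta^\top U$ is a function of $Z$. Hence $\beta=\beta_0e$ for a scalar $\beta_0$, and $v\kappa(Z)\beta_0=1$. It follows that $\kappa$ is constant, $Z$ is Gaussian, and $\beta=e$. The converse is immediate.

Thus (a) holds if and only if $Z$ is Gaussian and $(L^{-1}-G)e=0$. Since $L^{-1}-G\succeq0$, the last condition is equivalent to $e^\top Ge=e^\top L^{-1}e$. This proves that (a) and (b) are equivalent.

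Let $h=L^{-1}e$. The condition on $F_1$ in (c) says that $\E[(I_1-\sigma_1^{-2})(h^\top a_1)^2]=0$, that is, $q(h)=e^\top L^{-1}e$. If $Ge=h$, this holds by Lemma~\ref{lem:G}. Conversely, if it holds, then \eqref{eq:G} gives $e^\top Ge\ge2e^\top h-q(h)=e^\top L^{-1}e$, and equality follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:G}}

\begin{proof}
We use the following result \citep[Section 4.4]{huber1981}. For any distribution $F$,
\[
I(F)=\sup_\varphi\frac{(\int\varphi'\,dF)^2}{\int\varphi^2\,dF},
\]
where $\varphi$ ranges over compactly supported $C^1$ functions with $\int\varphi^2\,dF>0$.

Let $\varphi_1(x)=x/\sigma_+^2$. Let $\varphi_2,\varphi_3,\dots$ be compactly supported smooth functions that are dense among compactly supported $C^1$ functions in the norm $\|\varphi\|_\infty+\|\varphi'\|_\infty$. Define
\begin{equation}
\label{eq:Ij}
I^{(j)}(F)=\max_{i\le j}\Big\{2\int\varphi_i'\,dF-\V_F[\varphi_i]\Big\}.
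\end{equation}
For the distributions $F_k$, the term with $i=1$ lies in $[\sigma_+^{-2},\sigma_k^{-2}]$. If $I(F)<\infty$, integration by parts and Cauchy--Schwarz give $(\int\varphi_i'\,dF)^2\le I(F)\V_F[\varphi_i]$ for $i\ge2$. Hence $\sigma_+^{-2}\le I^{(j)}(F_k)\le I_k$. Rescaling $\varphi$ in Huber's formula and using density shows that $I^{(j)}(F_k)\uparrow I_k$.

The matrices $J_j=\E[I^{(j)}(F_1)a_1a_1^\top]$ are finite, positive definite, and nondecreasing, and $h^\top J_jh\uparrow q(h)$. Define $G=\lim_jJ_j^{-1}\succeq0$. For every $h$ and $j$,
\[
2b^\top h-q(h)\le2b^\top h-h^\top J_jh\le b^\top J_j^{-1}b,
\]
so the supremum in \eqref{eq:G} is at most $b^\top Gb$.

For $i\le j$, we have $(J_j^{-1}b)^\top J_i(J_j^{-1}b)\le b^\top J_j^{-1}b$. Letting $j\to\infty$ and then $i\to\infty$ gives $q(Gb)\le b^\top Gb$. Taking $h=Gb$ now proves \eqref{eq:G} and forces $q(Gb)=b^\top Gb$. Finally, $q(h)\ge h^\top Lh$ implies $G\preceq L^{-1}$.
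\end{proof}

\subsection{Proof of Lemma~\ref{lem:post}}

\begin{proof}
We will use a standard fact: if $x_1,x_2,\dots$ are iid, centered, and square integrable, then $|n^{-1/2}\sum_{k\le n}x_k|^2$ is uniformly integrable. Fix a vector $b$.

\emph{Step 1: an upper bound.} We show that
\begin{equation}
\label{eq:upper}
\limsup_{K\to\infty}K\,\E[(b^\top\delta_K)^2]\le b^\top Gb.
\end{equation}
Fix $j$. Let $\psi_k=\varphi_i-\int\varphi_i\,dF_k$, where $i$ is the first maximizer in \eqref{eq:Ij} for $F_k$. The functions $\psi_k'$ and $\psi_k''$ are bounded by a deterministic constant. Put
\[
A=\E[\psi_1(\eps_1)^2a_1a_1^\top],\qquad H=\E[\psi_1'(\eps_1)a_1a_1^\top].
\]
Then $2H-A=J_j$, so $H\succ0$. The vector $u=H^{-1}b$ satisfies
\[
u^\top Au=2b^\top u-u^\top J_ju\le b^\top J_j^{-1}b.
\]

Fix $\eta\in(0,1)$, and let $n=\lceil\eta K\rceil$ and $\Gamma=\E[a_1a_1^\top]$. Consider the preliminary estimate $\tilde U=\Gamma^{-1}n^{-1}\sum_{k\le n}a_kY_k$. Its error $\xi=U-\tilde U$ satisfies
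\[
-\sqrt n\,\Gamma\xi=\Big(\frac1{\sqrt n}\sum_{k\le n}(a_ka_k^\top-\Gamma)\Big)U+\frac1{\sqrt n}\sum_{k\le n}a_k\eps_k.
\]
Since $U$ is square integrable and independent of both sums, $K|\xi|^2$ is uniformly integrable. In particular, $K\,\E\min\{|\xi|^2,|\xi|^4\}\to0$.

Estimate $b^\top U$ by the $\F_K$-measurable quantity
\[
b^\top\tilde U+\frac1{K-n}\sum_{k=n+1}^K(u^\top a_k)\,\psi_k(Y_k-a_k^\top\tilde U).
\]
Its error is $-b^\top\xi+(K-n)^{-1}\sum_{k>n}(u^\top a_k)\psi_k(\eps_k+a_k^\top\xi)$, and the summands are iid given $\xi$. Because $\psi_k$ is centered and $Hu=b$, the conditional mean of the error is
\[
\E\Big[(u^\top a_K)\big\{\psi_K(\eps_K+a_K^\top\xi)-\psi_K(\eps_K)-\psi_K'(\eps_K)\,a_K^\top\xi\big\}\,\Big|\,\xi\Big].
\]
Its absolute value is at most $c\min\{|\xi|,|\xi|^2\}$. Since $\psi_k$ is Lipschitz and $\E|a_1|^4<\infty$, the conditional variance is at most $(\sqrt{u^\top Au}+c|\xi|)^2/(K-n)$.

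The conditional expectation is at least as accurate as this estimate. So the left side of \eqref{eq:upper} is at most $b^\top J_j^{-1}b/(1-\eta)$. Let $\eta\downarrow0$ and $j\to\infty$.

\emph{Step 2: integration by parts.} Let $h=Gb$. Since $q(h)<\infty$, almost surely $h^\top a_k=0$ whenever $I_k=\infty$. Define
\[
\zeta_k=(h^\top a_k)\frac{f_k'(\eps_k)}{f_k(\eps_k)}\ \text{ if }h^\top a_k\ne0,\qquad \zeta_k=0\ \text{ otherwise}.
\]
These variables are iid and centered, with variance $q(h)=b^\top Gb$. Let $\lambda(U)=(\Phi'(Z),X)$, which is square integrable because $\Phi'$ is Lipschitz, and set
\[
T_K=h^\top\lambda(U)+\sum_{k=1}^K\zeta_k.
\]
We claim that, for every $C^1$ function $g$ with bounded gradient,
\begin{equation}
\label{eq:ibp}
\E[g(U)\,T_K|\F_K]=\E[h^\top\nabla g(U)|\F_K].
\end{equation}

Condition on the types and on those $\eps_k$ for which $h^\top a_k=0$. The shift $U\mapsto U+sh$, $\eps_k\mapsto\eps_k-s\,h^\top a_k$ leaves $Y$ unchanged. The joint density of the remaining variables is a product of absolutely continuous densities with integrable derivatives. The density of the shifted variables is therefore differentiable in $L^1$ at $s=0$, and its derivative is $T_K$ times the original density. Hence, for bounded $g$ and bounded $\F_K$-measurable $\chi$,
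\[
\frac{d}{ds}\E[g(U+sh)\chi]\Big|_{s=0}=\E[g(U)\chi T_K]
\]
under this conditioning. The left side equals $\E[h^\top\nabla g(U)\chi]$. Averaging over the conditioning proves \eqref{eq:ibp} for bounded $g$. For general $g$, apply this to $M\tanh(g/M)$ and let $M\to\infty$, using that $g(U)$ and $T_K$ are square integrable.

\emph{Step 3: proof of (i).} Taking $g=1$ and $g(U)=b^\top U$ in \eqref{eq:ibp} gives $\E[T_K|\F_K]=0$ and $\E[T_K\,b^\top\delta_K]=b^\top Gb$. Also, $\E T_K^2=K\,b^\top Gb+O(1)$. Therefore
\begin{equation}
\label{eq:linearize}
\E\Big[\Big(\sqrt K\,b^\top\delta_K-\frac{T_K}{\sqrt K}\Big)^2\Big]=K\,\E[(b^\top\delta_K)^2]-b^\top Gb+O(1/K).
\end{equation}
The left side is nonnegative, so by \eqref{eq:upper} both sides tend to zero. Thus $\sqrt K\,b^\top\delta_K$ differs from $K^{-1/2}\sum_k\zeta_k$ by a term that vanishes in $L^2$. As $b$ is arbitrary, (i) follows.

\emph{Step 4: proof of (ii).} Let $\gamma_K=\Phi'(Z)-\E[\Phi'(Z)|\F_K]$. Then
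\[
\|\gamma_K\|_2\le\|\Phi'(Z)-\Phi'(\hat Z^*)\|_2\le B\|\delta_K\|_2=O(K^{-1/2}).
\]
By Cauchy--Schwarz and \eqref{eq:linearize}, the quantity $K\Cov(b^\top U,\Phi'(Z)|\F_K)=K\,\E[\gamma_K\,b^\top\delta_K|\F_K]$ differs by $o(1)$ in $L^1$ from
\[
\E[\gamma_KT_K|\F_K]=\E[\Phi'(Z)T_K|\F_K]=(b^\top Ge)\,\E[\kappa(Z)|\F_K].
\]
The last equality is \eqref{eq:ibp}. Since $Z$ is the almost sure limit of the average estimate, martingale convergence gives $\E[\kappa(Z)|\F_K]\to\kappa(Z)$ in $L^1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:unique}}
\label{app:unique}

\begin{proof}
Fix $k$ and a pair $(u,\ell)$ with $v(1-\1^\top u)^2<\ell$. Define $x\in\R^K$ by $x_k=1$ and $x_{-k}=-u$. Let $E_k$ be the identity matrix with its $k$th diagonal entry set to zero. For small $\eta>0$, the matrix $\Theta=xx^\top/\ell+\eta E_k$ is positive definite and satisfies $v\1^\top\Theta\1<1$. Hence $\Sigma=\Theta^{-1}-v\1\1^\top\succ0$.

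In the Gaussian process with error covariance $\Sigma$, the precision matrix of $Y$ is $\Theta$, whose $k$th row is $x^\top/\ell$. So $\nabla m_k=u$ and $\ell_k=\ell$. The clairvoyant weights are uniquely determined and equal $v\Theta\1$. It follows that $w_{K,k}(u,\ell)=v(1-\1^\top u)/\ell$.

On a factor process, the rule therefore agrees with \eqref{eq:pew} unless $v(1-\partial m_k)^2\ge\ell_k$ for some $k$. By \eqref{eq:nu} and a union bound, this event has probability at most
\[
K\,\Pr\big(|a_1|\,|Kr_{-1}|\ge K\sigma_-/\sqrt v\big).
\]
By Lemma~\ref{lem:post}(ii) and independence, $|a_1|\,|Kr_{-1}|$ is uniformly integrable, so the bound tends to zero.
\end{proof}

\section{Proofs of Theorem~\ref{thm:fixed} and Proposition~\ref{prop:uniform}}
\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $j\ne k$, and let $Q$ be the distribution of $\eps_j$ given $D_k$. It has a finite second moment almost surely. By \eqref{eq:bayes}, the distribution of $\eps_j$ given $Y_{-k}$ is proportional to $p(Y_j-\tau x)\,Q(dx)$.

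As $\tau\downarrow0$, the bounded factor $p(Y_j-\tau x)$ tends to $p(Z)>0$. Also, $\tau^{-1}(\Phi'(Y_j-\tau x)-\Phi'(Y_j))$ tends to $-\kappa(Z)x$ and is bounded in absolute value by $B|x|$. Dominated convergence gives
\[
\tau^{-2}\V[Z|Y_{-k}]\to P_k,\qquad \tau^{-2}\Cov(\Phi'(Z),Z|Y_{-k})\to\kappa(Z)P_k.
\]
Since $\eps_k$ is independent of $(Z,Y_{-k})$, Theorem~\ref{thm:cov} yields $\nu_k\to v\kappa(Z)P_k/(P_k+\sigma_k^2)$. This proves the limit.

Let $\alpha_i=\sigma_i^{-2}$, $\alpha=\sum_i\alpha_i$, and $S_k=\sum_{i\ne k}\alpha_i\eps_i$. The weighted mean $S_k/(\alpha-\alpha_k)$ differs from $\eps_j$ by a function of $D_k$, so its conditional variance given $D_k$ is $P_k$. Its unconditional variance is $1/(\alpha-\alpha_k)$, so $\E P_k\le1/(\alpha-\alpha_k)$. The map $x\mapsto x/(x+\sigma_k^2)$ is strictly increasing and strictly concave. Hence
\[
\E\Big[\frac{P_k}{P_k+\sigma_k^2}\Big]\le\frac{\alpha_k}{\alpha},
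\]
with equality if and only if $\E[S_k|D_k]=0$ and $\V[S_k|D_k]$ is constant. Summing over $k$ gives $\E W\le1$.

If all variables are Gaussian, then $S_k$ is independent of $D_k$, so $W=1$ and the limit is $Z$. Conversely, suppose $v\kappa(Z)W=1$ almost surely. As $Z$ and $W$ are independent, $\kappa(Z)$ and $W$ are both constant. Thus $Z$ is Gaussian and $W=1$, so the equality conditions hold for every $k$.

Given $i$, choose $j$ and $k$ so that $i,j,k$ are distinct. Let $\chi_i$ be the logarithm of the characteristic function of $\eps_i$, which is $C^2$ near zero. By the equality conditions, the function
\[
\log\E\exp\big\{\sqrt{-1}\,\big(uS_k+s(\eps_i-\eps_j)\big)\big\}
\]
has, at $u=0$, a first $u$-derivative equal to zero and a second $u$-derivative that does not depend on $s$. By independence, for $s$ near zero,
\[
\alpha_i\chi_i'(s)+\alpha_j\chi_j'(-s)=0,\qquad \alpha_i^2\chi_i''(s)+\alpha_j^2\chi_j''(-s)=\text{constant}.
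\]
Differentiating the first equation and substituting into the second shows that $\alpha_i(\alpha_i+\alpha_j)\chi_i''(s)$ is constant. So the characteristic function of $\eps_i$ agrees with a Gaussian one near zero. Then $\eps_i$ has Gaussian moments of all orders, and is therefore Gaussian.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
We first recall why a positive log-concave density $f$ on $[0,1]$ has variance at most $1/12$. Choose a density $g(x)\propto e^{tx}$ on $[0,1]$ with the same mean. Unless $f=g$, the set $\{f>g\}$ is an interval, with endpoints $x_1$ and $x_2$. Then $\int(x-x_1)(x-x_2)(f-g)\,dx\le0$, so $f$ has no more variance than $g$. Under $g$, the binary digits of $x$ are independent, so its variance is at most $\frac14\sum_{n\ge1}4^{-n}=1/12$.

Given $Y_{-k}$, the outcome is a Gaussian restricted to an interval of length
\[
\Lambda_k=2c-\Big(\max_{j\ne k}\eps_j-\min_{j\ne k}\eps_j\Big).
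\]
Thus $\V[Z|Y_{-k}]\le\Lambda_k^2/12$. The variable $\Lambda_k/(2c)$ is independent of $Z$ and has the $\mathrm{Beta}(2,K-2)$ distribution. With $\sigma^2=c^2/3$, this gives $\E[\Lambda_k^2/12]=6\sigma^2/(K^2+K)$. By \eqref{eq:indep} and Jensen's inequality,
\[
\E[\nu_k|Z]\le\frac{6}{K^2+K+6}.
\]
Since $\eps_k$ is centered and independent of $(Z,\nu_k)$, we have $\E[\hat Z^{\pew}|Z]=Z\sum_k\E[\nu_k|Z]$. The conditional bias therefore has magnitude at least
\[
|Z|\Big(1-\frac{6K}{K^2+K+6}\Big)=|Z|\,\frac{(K-2)(K-3)}{K^2+K+6}.
\]
Square and take expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:cor}}
\label{app:cor}

\begin{proof}
For a Gaussian process, $m_k=m_k^{\lin}$, so $\hat Z^{\cor}=\hat Z^{\lin}=\hat Z^*$.

For a factor process, we use the notation of Appendix~\ref{app:limit}. We have $m_k=a_k^\top(U-\delta_{-k})$. Define
\[
R=\sum_{k=1}^K\nu_k^{\lin}\,a_k^\top\delta_{-k}-e^\top\delta_K.
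\]
Define $R^{\lin}$ in the same way, using the errors of the best linear estimates of $U$ in place of $\delta_{-k}$ and $\delta_K$. Substituting into \eqref{eq:cor} gives
\[
\hat Z^{\cor}-\hat Z^*=R^{\lin}-R.
\]
Given $\theta$, the variable $R^{\lin}$ is linear in $(U,\eps_1,\dots,\eps_K)$, with coefficients determined by second moments. Its $L^2$ norm therefore equals that of $R$ in the Gaussian twin. It suffices to show that $\|R\|_2=o(K^{-1/2})$ for every factor process.

Let $\Pi$ be the covariance matrix of $U$, let $L_k=a_ka_k^\top/\sigma_k^2$, and let $\bar L=K^{-1}\sum_kL_k$. The usual formula for the best linear estimate gives
\[
\nu_k^{\lin}=\frac{\hat h^\top a_k}{K\sigma_k^2},\qquad \hat h=(\bar L+\Pi^{-1}/K)^{-1}e.
\]
For $M>0$, let $L_k^M=L_k1_{\{|a_k|\le M\}}$, and let $\bar L^M$ be the average of these matrices.

Consider the event $\mathcal E=\{\bar L\succeq L/2\}$, which depends only on $\theta$. Choose $M_0$ with $\E L_1^{M_0}\succeq3L/4$. Since $\bar L\succeq\bar L^{M_0}$, Hoeffding's inequality applied to each entry shows that $\Pr(\mathcal E^c)$ is exponentially small in $K$.

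The sum $\sum_k(\nu_k^{\lin})^2\sigma_k^2$ is at most the conditional mean squared error of $\hat Z^{\lin}$, which is at most $v$. Moreover, $\E[|\delta_{-k}|^2|\theta]$ and $\E[|\delta_K|^2|\theta]$ are at most $\tr\Pi$. Two applications of Cauchy--Schwarz give
\[
\E[R^2|\theta]\le c\sum_{k=1}^K|a_k|^2,\qquad \E[R^21_{\mathcal E^c}]\le cK\,\Pr(\mathcal E^c)^{1/2}=o(1/K).
\]

On $\mathcal E$, we have $|\hat h|\le2\|L^{-1}\|$. Decompose
\[
R=\hat h^\top\frac1K\sum_k(L_k-L_k^M)\delta_{-k}+\hat h^\top\frac1K\sum_kL_k^M(\delta_{-k}-\delta_K)+(\bar L^M\hat h-e)^\top\delta_K.
\]
Let $t_M=\|L_1-L_1^M\|_2$, which tends to zero as $M\to\infty$ because $\E|a_1|^4<\infty$. We bound the $L^2$ norm of each term on $\mathcal E$, using Lemma~\ref{lem:post}(i), with constants $c$ that do not depend on $M$.
\begin{enumerate}
\item Since $L_k$ is independent of $\delta_{-k}$, the first term is at most $c\,t_M\|\delta_{K-1}\|_2\le c\,t_MK^{-1/2}$.
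\item The second term is at most $cM^2\|\delta_{-1}-\delta_K\|_2$. By orthogonality,
\[
\|\delta_{-1}-\delta_K\|_2^2=\|\delta_{K-1}\|_2^2-\|\delta_K\|_2^2=o(1/K),
\]
because $K\|\delta_K\|_2^2$ converges.
\item The vector $\bar L^M\hat h-e$ is bounded on $\mathcal E$ for fixed $M$. It converges almost surely to $(\E L_1^M-L)L^{-1}e$, which has norm at most $c\,t_M$. As $K|\delta_K|^2$ is uniformly integrable, the third term is at most $(c\,t_M+o(1))K^{-1/2}$.
\end{enumerate}
Hence $\limsup_K\sqrt K\,\|R\|_2\le c\,t_M$. Letting $M\to\infty$ proves the first limit. The second follows from Theorem~\ref{thm:limit} and the triangle inequality.
\end{proof}

\end{document}
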